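\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\re}{Re}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\title{The Gaussian kernel on Riemannian symmetric spaces:\\ a complex-analytic approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work gives a short and complete proof that no Gaussian kernel on a non-Euclidean symmetric space is positive-definite. Da Costa, Mostajeran, Ortega and Said approached this statement through spherical harmonic analysis and the structure theory of symmetric spaces, and left some low-dimensional cases to numerical evidence. The present proof uses only the Gauss lemma and elementary facts about Hilbert spaces and entire functions. Positive-definiteness makes the kernel an entire function along each geodesic, the Gauss lemma prevents this function from vanishing, and a growth estimate then yields the Euclidean law of cosines. Symmetry plays no part, so the conclusion holds on every complete non-Euclidean Riemannian manifold. The L$^p$-Godement theorems ($p=1,2$) of the same authors are no longer needed for this purpose, but they too receive short proofs, which avoid the Bochner-Godement theorem.
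\end{abstract}

\section{Introduction}
A positive-definite kernel represents the points of a set by vectors in a Hilbert space. This is what makes linear methods of statistics and machine learning available for data that lie on a curved space. On a Riemannian manifold $M$ with distance $d$, the first candidate is the Gaussian kernel
\begin{equation}\label{eq:gauss}
 k(x,y)=\exp\left(-\lambda\, d^2(x,y)\right),\qquad \lambda>0 .
\end{equation}

If \eqref{eq:gauss} is positive-definite for \emph{every} $\lambda$, Schoenberg's theorem~\cite{schoenberg} embeds $(M,d)$ isometrically in a Hilbert space, and a complete $M$ must then be Euclidean~\cite{feragen,jayasumana}. That argument lets $\lambda$ tend to zero and says nothing about any given value of $\lambda$ (see also~\cite{open}). Failure for all values is known on the circle and on spaces that contain one isometrically~\cite{gneiting,circle}, and on closed manifolds that are not simply connected~\cite{li}.

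The closest earlier work is that of Da Costa, Mostajeran, Ortega and Said~\cite{source}, whose main goal is to establish failure for all $\lambda$ on every non-Euclidean symmetric space. In the compact case, they combine~\cite{circle,li} with a construction of embedded circles, which draws on theorems about closed geodesics, cut loci and conjugate points. In the non-compact case, they derive a spectral criterion, the L$^2$-Godement theorem, from the Bochner-Godement theorem~\cite{godement}. An explicit spherical transform then settles three-dimensional hyperbolic space, and every space containing it. The remaining spaces are reduced, by means of root systems, to the hyperbolic plane. There, the transform is examined numerically over a bounded range of $\lambda$. We know of no earlier proof that closes this gap.

Here, all of these cases follow from a single argument. Section~\ref{sec:kernels} lists the three textbook facts on which it rests. Section~\ref{sec:main} states the result, Theorem~\ref{thm:main}: a complete Riemannian manifold that carries even one positive-definite Gaussian kernel is Euclidean. For complete manifolds, this also answers the general question recorded as open in the introduction of~\cite{source}. Section~\ref{sec:examples} shows where the obstruction lies in two basic examples. Section~\ref{sec:l2} and Appendix~\ref{app:l1} turn to the L$^2$- and L$^1$-Godement theorems, the other principal results of~\cite{source}. They are independent of Theorem~\ref{thm:main}, whose proof is contained in Sections~\ref{sec:prooflemma} and~\ref{sec:proofmain}.

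Several ingredients are borrowed. The description of the Gaussian reproducing kernel Hilbert space on the line by entire functions is due to Bargmann~\cite{bargmann} and to Steinwart, Hush and Scovel~\cite{shs}. Analyticity as an obstruction on the circle goes back at least to Gneiting~\cite{gneiting}. It is standard that derivatives of a kernel belong to its reproducing kernel Hilbert space~\cite[Chapter 4]{svm}. Recognising a Gaussian as a zero-free entire function of order two is the method of Cram\'er's decomposition theorem~\cite{cramer}. The step that appears to be new is the use of the Gauss lemma to exclude complex zeros.

\section{Positive-definite kernels and other prerequisites}\label{sec:kernels}
A kernel $k$ on a set $M$ is called positive-definite when all the finite matrices $(k(x_i,x_j))$ are positive semidefinite. If $k$ is also real-valued, it has a feature map~\cite{aronszajn}: there are a real Hilbert space $\mathcal H$ and a map $\Phi:M\to\mathcal H$ with
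\begin{equation}\label{eq:feature}
 k(x,y)=\langle\Phi(x),\Phi(y)\rangle .
\end{equation}

The second fact is geometric~\cite[Chapters 6 and 10]{lee}. Manifolds are taken to be smooth, connected, without boundary, and of finite dimension $n\geq1$. Geodesics minimise length on short intervals. If $M$ is complete and its geodesics minimise on all intervals, then every cut locus is empty, so each exponential map $\Exp_x:T_xM\to M$ is a diffeomorphism. In this case $d^2(\cdot,y)$ is smooth, and the Gauss lemma gives
\begin{equation}\label{eq:gausslemma}
 \grad_x d^2(x,y)=-2\Exp_x^{-1}(y),\qquad |\Exp_x^{-1}(y)|=d(x,y).
\end{equation}

The third fact is Hadamard's form of Liouville's theorem. For an entire function $q$,
\begin{equation}\label{eq:liouville}
 \re q(z)\leq |z|^2/2\ \text{ on }\C\quad\Longrightarrow\quad q\text{ is a polynomial of degree at most }2 .
\end{equation}
Indeed, write $q(z)=\sum q_mz^m$. The Fourier coefficients of the non-negative function $\theta\mapsto r^2-2\re q(re^{\mathrm i\theta})$ are bounded by its mean. Thus $|q_m|r^m\leq r^2-2\re q_0$ for $m\geq1$, and it remains to let $r\to\infty$.

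\section{The Gaussian kernel}\label{sec:main}
Riemannian symmetric spaces are complete. The following theorem therefore covers all of them, whether of compact type, of non-compact type, or with flat factors.

\begin{theorem}\label{thm:main}
Let $M$ be a complete Riemannian manifold and fix $\lambda>0$. The Gaussian kernel \eqref{eq:gauss} is positive-definite if and only if $M$ is isometric to $\R^n$. In particular, on a non-Euclidean symmetric space, it is positive-definite for no value of $\lambda$.
\end{theorem}

Multiplying the Riemannian metric by $2\lambda$ does not affect completeness, or whether $M$ is Euclidean. From now on, it is therefore assumed that $\lambda=1/2$. The proof needs one lemma.

\begin{lemma}[Continuation Lemma]\label{lem:entire}
Assume $k=e^{-d^2/2}$ is positive-definite, with feature map \eqref{eq:feature}. Let $\gamma:\R\to M$ be a unit-speed geodesic. For each $\xi\in\mathcal H$, the function
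\[
 F_\xi(t)=e^{t^2/2}\,\langle\xi,\Phi(\gamma(t))\rangle,\qquad t\in\R,
\]
extends to an entire function, and $|F_\xi(z)|\leq\|\xi\|\,e^{|z|^2/2}$ for all $z\in\C$.
\end{lemma}

The lemma is proved in Section~\ref{sec:prooflemma}. Section~\ref{sec:proofmain} obtains the theorem by deducing that, for every unit-speed geodesic $\gamma$ and every $x\in M$,
\begin{align}
 &d(\gamma(0),\gamma(t))=|t|\quad\text{for all }t\in\R,\label{eq:lines}\\
 &d^2(x,\gamma(t))-t^2\quad\text{is an affine function of }t.\label{eq:affine}
\end{align}

\section{Basic examples}\label{sec:examples}
\subsection{Compact symmetric spaces}
A compact space has finite diameter, so it already violates \eqref{eq:lines}. Only the Continuation Lemma and the first step of Section~\ref{sec:proofmain} are needed here. The same is true of any closed manifold, simply connected or not.

\subsection{Hyperbolic plane}
In this case \eqref{eq:lines} holds, but \eqref{eq:affine} does not. Property \eqref{eq:affine} is unchanged by rescaling the metric, so take the curvature to be $-1$. Let $x$ lie at distance $r>0$ from $\gamma(0)$, in a direction perpendicular to $\gamma$. Then $\cosh d(x,\gamma(t))=\cosh(r)\cosh(t)$, which gives
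\[
 d^2(x,\gamma(t))-t^2=r^2+(r\coth r-1)\,t^2+O(t^4).
\]
This is not affine, since $r\coth r>1$.

\section{L$^2$-Godement theorem}\label{sec:l2}
In this section, $M=G/H$ is a symmetric space of non-compact type, with $G$ connected and semisimple with finite center, $H$ maximal compact, and origin $o=H$. An $H$-invariant function $f$ on $M$ is identified with an $H$-bi-invariant function on $G$, and the Haar measure $dg$ is chosen to project onto the Riemannian volume. One calls $f$ positive-definite when the kernel $f(g_1^{-1}g_2)$ is so. This implies $|f|\leq f(o)$ and $f=f^\dagger$, where $f^\dagger(g)=\overline{f(g^{-1})}$.

Write $L^p_H(M)$ for the $H$-invariant functions in $L^p(M)$, and $\mathcal C$ for the convolution algebra of continuous, compactly supported, $H$-invariant functions. Let $\mathfrak a$ be the Abelian part of an Iwasawa decomposition, $W$ the Weyl group, and $\varphi_\tau$ Harish-Chandra's spherical function with real parameter $\tau\in\mathfrak a^*$. For $f\in L^1_H(M)$, the spherical transform is
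\begin{equation}\label{eq:transform}
 \hat f(\tau)=\int_G f(g)\,\overline{\varphi_\tau(g)}\,dg .
\end{equation}
The following standard properties~\cite[Chapter IV]{helgason} are also taken as known in~\cite{source}.
\begin{itemize}
\item[(S1)] The function $\varphi_\tau(g)$ is jointly continuous. Each $\varphi_\tau$ is $H$-invariant and positive-definite, with $\varphi_\tau(o)=1$. In particular, \eqref{eq:transform} is continuous and bounded by $\|f\|_1$.
\item[(S2)] On $L^1_H(M)$, the transform takes convolution to multiplication, and $\dagger$ to complex conjugation.
\item[(S3)] The transform extends from $L^1_H(M)\cap L^2_H(M)$ to a unitary map from $L^2_H(M)$ onto $L^2_W(\alpha)$, the space of $W$-invariant functions in $L^2(\mathfrak a^*,\alpha)$. Here $\alpha(d\tau)=c_M|c(\tau)|^{-2}d\tau$, where $c_M>0$ is a constant and $c$ is the Harish-Chandra function. The measure $\alpha$ has the same null sets as $d\tau$.
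\end{itemize}
The last property is what gives meaning to $\hat f$ in the following statement.

\begin{theorem}[L$^2$-Godement Theorem~\cite{source}]\label{thm:l2}
Let $f\in L^2_H(M)$ be continuous. For $f$ to be positive-definite, it is necessary and sufficient that $\hat f\geq0$ almost everywhere and $\int\hat f\,d\alpha<\infty$.
\end{theorem}

Necessity is proved twice in~\cite{source}. One proof uses the Bochner-Godement theorem together with Godement's abstract Plancherel theorem. The other uses the existence of convolution square roots of square-integrable positive-definite functions. Section~\ref{sec:proofl2} starts from the same identity \eqref{eq:test} as the first proof, but replaces these theorems with Weierstrass approximation and Fatou's lemma. The use of Fatou's lemma is the classical one from Euclidean Fourier analysis~\cite[Chapter I]{steinweiss}.

\section{Proofs of the main results}

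\subsection{Proof of Lemma \ref{lem:entire}}\label{sec:prooflemma}
Let $I$ be an open interval on which $\gamma$ minimises length. For $s,t\in I$,
\[
 \big\langle e^{s^2/2}\Phi(\gamma(s)),\,e^{t^2/2}\Phi(\gamma(t))\big\rangle=e^{st}=\langle E(s),E(t)\rangle_{\ell^2},
 \qquad\text{where } E(t)=\big(t^m/\sqrt{m!}\,\big)_{m\geq0}.
\]
Hence $E(t)\mapsto e^{t^2/2}\Phi(\gamma(t))$ extends to a linear isometry $U$ from the closed span of $E(I)$ into $\mathcal H$. Put $b=U^*\xi$, so that $\|b\|\leq\|\xi\|$. Then
\[
 F_\xi(t)=\langle b,E(t)\rangle_{\ell^2}=\sum_{m\geq0}b_m\frac{t^m}{\sqrt{m!}}\qquad\text{for }t\in I.
\]
By the Cauchy-Schwarz inequality, this series converges at every $z\in\C$, and its sum has modulus at most $\|\xi\|e^{|z|^2/2}$. Such intervals $I$ cover $\R$, so $F_\xi$ is real-analytic. It therefore agrees with the series on all of $\R$. \qed

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proofmain}

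\subsubsection{The if part}
On $\R^n$, the kernel $e^{-|x-y|^2/2}$ is the average of the positive-definite kernels $e^{\mathrm i\langle\omega,x\rangle}\,\overline{e^{\mathrm i\langle\omega,y\rangle}}$ over a standard normal vector $\omega$.

\subsubsection{The only-if part}
Assume $k$ is positive-definite. Let $\gamma:\R\to M$ be any unit-speed geodesic and $x$ any point of $M$.

\medskip\noindent\emph{Step 1: geodesics minimise.}
For $\xi=\Phi(\gamma(0))$, the function $F_\xi$ equals $1$ near $t=0$. By Lemma~\ref{lem:entire}, it equals $1$ everywhere, which is \eqref{eq:lines}. Since $\gamma$ is arbitrary, the exponential maps are diffeomorphisms and \eqref{eq:gausslemma} holds.

\medskip\noindent\emph{Step 2: the squared distance is a quotient.}
The feature map is $1$-Lipschitz, because
\[
 \|\Phi(y)-\Phi(x)\|^2=2-2e^{-d^2(x,y)/2}\leq d^2(x,y).
\]
Let $v_1,\dots,v_n$ be an orthonormal basis of $T_xM$. For each $j$, the difference quotients
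$m\,[\Phi(\Exp_x(v_j/m))-\Phi(x)]$, $m=1,2,\dots$, are bounded, so a subsequence converges weakly to some $\xi_j\in\mathcal H$. For every $y\in M$, the number $\langle\xi_j,\Phi(y)\rangle$ is then the derivative of $k(\cdot,y)$ at $x$ in the direction $v_j$. By \eqref{eq:gausslemma}, this derivative is $\langle v_j,\Exp_x^{-1}(y)\rangle\,k(x,y)$. Squaring and summing over $j$,
\begin{equation}\label{eq:quotient}
 d^2(x,y)=\sum_{j=1}^n\frac{\langle\xi_j,\Phi(y)\rangle^2}{\langle\Phi(x),\Phi(y)\rangle^2}.
\end{equation}

\medskip\noindent\emph{Step 3: there are no complex zeros.}
Let $F=F_{\Phi(x)}$, which is positive on $\R$. By Lemma~\ref{lem:entire},
\[
 q(z)=\frac12\Big(z^2-\sum_{j=1}^n\frac{F_{\xi_j}(z)^2}{F(z)^2}\Big)
\]
is meromorphic on $\C$. Putting $y=\gamma(t)$ in \eqref{eq:quotient} shows that, for real $t$,
\begin{equation}\label{eq:q}
 q(t)=\tfrac12\big(t^2-d^2(x,\gamma(t))\big),\qquad\text{and hence}\qquad F(t)=e^{q(t)} .
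\end{equation}
The meromorphic functions $F'/F$ and $q'$ therefore agree on $\R$, and so on $\C$. At a zero of $F$, the residue of $F'/F$ would be a positive integer. But the derivative of a meromorphic function has all its residues equal to zero. Thus $F$ has no zeros, $q$ is entire, and $F=e^q$ on $\C$.

\medskip\noindent\emph{Step 4: the law of cosines.}
Since $\|\Phi(x)\|=1$, the bound in Lemma~\ref{lem:entire} now reads $\re q(z)\leq|z|^2/2$. By \eqref{eq:liouville}, $q$ is a polynomial. The triangle inequality and \eqref{eq:lines} give $d(x,\gamma(t))=|t|+O(1)$, so $q(t)=O(|t|)$ as $t\to\pm\infty$. Hence $q$ is affine, which is \eqref{eq:affine}.

Fix $o\in M$. Apply this to $x=\Exp_o(u)$ and $\gamma(t)=\Exp_o(tw)$, where $u,w\in T_oM$ and $|w|=1$. By \eqref{eq:q} and \eqref{eq:gausslemma}, $q(0)=-|u|^2/2$ and $q'(0)=\langle u,w\rangle$. Therefore,
\[
 d^2\big(\Exp_o(u),\Exp_o(tw)\big)=t^2-2q(t)=t^2-2t\langle u,w\rangle+|u|^2=|u-tw|^2 .
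\]
So the diffeomorphism $\Exp_o$ is an isometry from the Euclidean space $T_oM$ onto $M$. \qed

\subsection{Proof of Theorem \ref{thm:l2}}\label{sec:proofl2}

\subsubsection{The if part}
By (S1), $f_0=\int\hat f(\tau)\,\varphi_\tau\,\alpha(d\tau)$ is continuous, $H$-invariant and positive-definite. For $\psi\in\mathcal C$, Fubini's theorem and (S3) give
\[
 \int_G f_0\,\overline\psi\,dg=\int\hat f\;\overline{\hat\psi}\,d\alpha=\int_G f\,\overline\psi\,dg .
\]
Since $f-f_0$ is continuous and $H$-invariant, it vanishes.

\subsubsection{The only-if part}\label{sec:l2onlyif}
Since $f=f^\dagger$, the function $\hat f$ is real, by (S2) and (S3). The same two properties give, for $\psi\in\mathcal C$,
\begin{equation}\label{eq:test}
 \int\hat f\,|\hat\psi|^2\,d\alpha=\int_G f\;\overline{\psi^\dagger*\psi}\;dg
 =\int_G\!\int_G f(g_1^{-1}g_2)\,\psi(g_1)\overline{\psi(g_2)}\,dg_1dg_2 .
\end{equation}
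The right-hand side is non-negative, as its Riemann sums are, and it is at most $f(o)\|\psi\|_1^2$.

Let $u$ be a real-valued transform of an element of $\mathcal C$. It is bounded and square-integrable, so $\hat fu^2$ is integrable. For any real polynomial $P$, (S2) shows that $uP(u)$ is again such a transform, so $\int\hat f\,u^2P(u)^2\,d\alpha\geq0$. Letting $P(s)$ tend to $(1+s^2)^{-1/2}$ uniformly on $|s|\leq\|u\|_\infty$,
\begin{equation}\label{eq:truncate}
 \int\hat f\,\frac{u^2}{1+u^2}\,d\alpha\geq0 .
\end{equation}
The function $s^2/(1+s^2)$ is Lipschitz and vanishes at $0$, so the left-hand side is a continuous function of real $u\in L^2_W(\alpha)$. The functions $u$ just considered are dense in this real space, by (S3) and because $\re\hat\psi$ is the transform of $(\psi+\psi^\dagger)/2$. Thus \eqref{eq:truncate} also holds for $u=\min(\hat f,0)$. With this choice, the integrand is negative where $\hat f<0$ and zero elsewhere. Hence $\hat f\geq0$ almost everywhere.

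Finally, choose non-negative $\psi_m\in\mathcal C$ with integral $1$, supported in the ball of radius $1/m$ about $o$. By (S1), $\hat\psi_m\to1$ pointwise. Fatou's lemma, applied to \eqref{eq:test}, gives $\int\hat f\,d\alpha\leq f(o)$. \qed

\begin{thebibliography}{99}
\bibitem{aronszajn} N. Aronszajn, \emph{Theory of reproducing kernels}, Trans. Amer. Math. Soc. 68 (1950), 337--404.
\bibitem{bargmann} V. Bargmann, \emph{On a Hilbert space of analytic functions and an associated integral transform, Part I}, Comm. Pure Appl. Math. 14 (1961), 187--214.
\bibitem{cramer} H. Cram\'er, \emph{\"Uber eine Eigenschaft der normalen Verteilungsfunktion}, Math. Z. 41 (1936), 405--414.
\bibitem{circle} N. Da Costa, C. Mostajeran and J.-P. Ortega, \emph{The Gaussian kernel on the circle and spaces that admit isometric embeddings of the circle}, arXiv:2302.10623 (2023).
\bibitem{source} N. Da Costa, C. Mostajeran, J.-P. Ortega and S. Said, \emph{Invariant kernels on Riemannian symmetric spaces: a harmonic-analytic approach}, SIAM J. Math. Data Sci. 7 (2025), 752--776. Comparisons in the text refer to arXiv:2310.19270.
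\bibitem{open} A. Feragen and S. Hauberg, \emph{Open problem: kernel methods on manifolds and metric spaces. What is the probability of a positive definite geodesic exponential kernel?}, Proc. Mach. Learn. Res. 49 (2016), 1647--1650.
\bibitem{feragen} A. Feragen, F. Lauze and S. Hauberg, \emph{Geodesic exponential kernels: when curvature and linearity conflict}, Proc. IEEE Conf. Comput. Vis. Pattern Recognit. (2015), 3032--3042.
\bibitem{gneiting} T. Gneiting, \emph{Simple tests for the validity of correlation function models on the circle}, Statist. Probab. Lett. 39 (1998), 119--122.
\bibitem{godement} R. Godement, \emph{Introduction aux travaux de A. Selberg}, S\'eminaire Bourbaki, expos\'e 144 (1957).
\bibitem{helgason} S. Helgason, \emph{Groups and Geometric Analysis}, Academic Press, 1984.
\bibitem{jayasumana} S. Jayasumana, R. Hartley, M. Salzmann, H. Li and M. Harandi, \emph{Kernel methods on Riemannian manifolds with Gaussian RBF kernels}, IEEE Trans. Pattern Anal. Mach. Intell. 37 (2015), 2464--2477.
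\bibitem{lee} J. M. Lee, \emph{Introduction to Riemannian Manifolds}, 2nd ed., Springer, 2018.
\bibitem{li} S. Li, \emph{Gaussian kernels on non-simply-connected closed Riemannian manifolds are never positive definite}, arXiv:2303.06558 (2023).
\bibitem{schoenberg} I. J. Schoenberg, \emph{Metric spaces and positive definite functions}, Trans. Amer. Math. Soc. 44 (1938), 522--536.
\bibitem{steinweiss} E. M. Stein and G. Weiss, \emph{Introduction to Fourier Analysis on Euclidean Spaces}, Princeton University Press, 1971.
\bibitem{svm} I. Steinwart and A. Christmann, \emph{Support Vector Machines}, Springer, 2008.
\bibitem{shs} I. Steinwart, D. Hush and C. Scovel, \emph{An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels}, IEEE Trans. Inform. Theory 52 (2006), 4635--4643.
\end{thebibliography}

\appendix
\section{L$^1$-Godement theorem}\label{app:l1}
The integrable case has a separate proof in~\cite{source}, which uses the heat kernel. It is in fact a special case of Theorem~\ref{thm:l2}.

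\begin{theorem}[L$^1$-Godement Theorem~\cite{source}]
Let $f\in L^1_H(M)$ be continuous. For $f$ to be positive-definite, it is necessary and sufficient that $\hat f\geq0$ everywhere and $\int\hat f\,d\alpha<\infty$.
\end{theorem}

\begin{proof}
Since $\hat f$ is continuous, it is non-negative everywhere as soon as it is so almost everywhere. By Theorem~\ref{thm:l2}, it is then enough to show that each side of the equivalence implies $f\in L^2_H(M)$.

If $f$ is positive-definite, it is bounded as well as integrable, and hence square-integrable. If instead $\hat f$ is integrable, then $\hat f\in L^2_W(\alpha)$ for the same reason. Take $\psi_m$ as in Section~\ref{sec:l2onlyif}. The functions $f*\psi_m$ are bounded and integrable, and they converge pointwise to $f$ because $f$ is continuous. By (S1)--(S3), $\|f*\psi_m\|_2=\|\hat f\hat\psi_m\|_2\leq\|\hat f\|_2$. Fatou's lemma now gives $f\in L^2_H(M)$.
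\end{proof}

\end{document}
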